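# Infeasibility is undecidable in conic optimization over an explicit three-dimensional cone and its dual

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior point methods for conic optimization stop when they find an almost feasible point, or when they prove that every feasible point has norm above a threshold. Pólik and Terlaky asked how large this threshold must be, and how weakly infeasible problems can be told from feasible ones. We show that for general cones neither question has an algorithmic answer. Let $\mathscr C$ be the three-dimensional cone generated by the hypograph of the concave function $\sum_{k\ge0}8^{-k}\operatorname{dist}(2^ku,\mathbb Z)$ on $[0,1]$. With 4 in place of 8 this function is a parabola. Membership of rational points in $\mathscr C$ and $\mathscr C^*$ is decidable, and approximate feasibility problems over these cones are solvable in polynomial time. Nevertheless, exact feasibility of rational linear equations over a fixed product of copies of $\mathscr C$ and $\mathscr C^*$ is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. For this product no computable threshold is large enough, and no algorithm produces verdicts that always converge to the right answer. In contrast, for cones definable in the real exponential field we give a criterion for the self-dual model whose verdict is eventually correct.

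**Keywords** conic optimization · weak infeasibility · stopping criteria · undecidability · Takagi function

**Mathematics Subject Classification** 90C25, 90C60, 90C51, 03D35

## 1 Introduction

When a conic solver reports infeasibility, it has usually proved only that all solutions are large. Whether this can be turned into an exact statement depends on the cone. In this paper we exhibit a simple cone for which it cannot.

Let $\mathscr K\subset\mathbb R^n$ be a closed, convex, pointed, solid cone with dual $\mathscr K^*$, and consider

$$Ax=b,\qquad x\in\mathscr K. \tag{P}$$

The system is *strictly feasible* if it has a solution in $\operatorname{int}\mathscr K$. An infeasible system is *weakly* or *strongly* infeasible according as the distance between $\mathscr K$ and $\{x:Ax=b\}$ is zero or positive. We use the maximum norm, and write $\alpha_x$ for the least norm of a solution, with $\alpha_x=\infty$ if there is none. Algorithms are Turing machines, and their input data are rational.

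Pólik and Terlaky [13], extending work of Todd and Ye [21], proved an approximate Farkas theorem for every such cone: an almost certificate of infeasibility gives a lower bound on $\alpha_x$. They deduced that the self-dual model, after a number of iterations logarithmic in $\rho/\varepsilon$, yields an $\varepsilon$-solution or proves that all primal or all dual solutions have norm at least $\rho$. Karimi and Tunçel [8] give related guarantees for more general formulations. Sections 4.1 and 4.3 of [13] leave two questions open. How big should $\rho$ be? And can one decide on which side of the border of feasibility a problem lies, if necessary by computing more accurately?

For the usual cones the answers are positive, or are expected to be. A feasible semidefinite system of order $n$ with $m$ constraints and $l$-bit coefficients has $\log\alpha_x\le l\,n^{O(\min\{m,n^2\})}$ [14], and semidefinite feasibility lies in the counting hierarchy [12]. Feasibility over the exponential cone is decidable if Schanuel's conjecture holds [11,4].

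Now let

$$T(u)=\sum_{k\ge0}8^{-k}\operatorname{dist}(2^ku,\mathbb Z),\qquad 
\mathscr C=\{(t,u,v):0\le u\le t,\ v\le t\,T(u/t)\}, \tag{1.1}$$

where $tT(u/t)=0$ for $t=0$. The function $T$ belongs to the Takagi class [1], so we call $\mathscr C$ the *Takagi cone*. If $8^{-k}$ is replaced by $4^{-k}$, the sum is $2u(1-u)$ on $[0,1]$, and we are back in second order cone optimization.

Let $W_1,W_2,\dots$ be a standard numbering of the recursively enumerable (r.e.) sets. We use three facts from [19]:

- The set $\{e:W_e=\emptyset\}$ is not r.e.
- The set $\{e:W_e\text{ is finite}\}$ is complete for $\Sigma^0_2$, the class of predicates $\exists i\,\forall j\,R(e,i,j)$ with $R$ decidable.
- The indicator of a $\Sigma^0_2$-complete set is not the pointwise limit of a computable sequence.

**Theorem 1.1 (Undecidability of conic feasibility)** *There are an integer $r$ and an algorithm that, given $e$, constructs three rational systems* (P) *over $\mathscr K=(\mathscr C\times\mathscr C^*)^r$ with the following properties.*

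(a) *The first is strictly feasible if $W_e\ne\emptyset$, and weakly infeasible otherwise.*

(b) *The second is feasible if $W_e=\emptyset$, and strongly infeasible otherwise.*

(c) *The third is feasible if $W_e$ is finite, and weakly infeasible otherwise.*

*Feasibility of rational systems over this $\mathscr K$ is $\Sigma^0_2$-complete.*

Undecidability is familiar for nonconvex problems involving the sine function [15,6], and noncomputability is known for convex problems whose data are given inexactly [2]. One can also make a cone undecidable by writing the halting set into its boundary. Here the problem is convex, the data are exact, the dimension is fixed, and the cone is given by (1.1). The machine is encoded in the linear equations.

Several ideas in the proof come from elsewhere. Storing a computation in the digits of real numbers is standard, see [17]. Simulating cellular automata by equations on sets of integers, and generating geometric progressions from sumsets, follows the approach of Jeż and Okhotin [7]. Comparing circuit values by joining a primal program to a dual one is the method of Tarasov and Vyalyi [20]. The new ingredients are identities by which $T$ and its conjugate operate on infinitely many digits at once, and the use of the corners of $\mathscr C$ to test finiteness.

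Section 2 studies the cone, Section 3 proves Theorem 1.1, and Section 4 returns to stopping criteria.

## 2 The Takagi cone

For $u\in[0,1)$ with binary expansion $u=\sum_{j\ge1}a_j2^{-j}$, terminating if $u$ is dyadic, put $\sigma(u)=\sum_{j\ge1}a_j4^{-j}$. This function is increasing and right continuous, and it jumps exactly at the dyadic rationals in $(0,1)$. It satisfies $u^2/4\le\sigma(u)\le u^2$.

The $k$th term of $T$ is Lipschitz, with derivative $4^{-k}(1-2a_{k+1})$. Hence $T'=\frac43-8\sigma$ almost everywhere. Thus $T$ is concave on $[0,1]$, and $\mathscr C$ is a closed, convex, pointed, solid cone.

**Definition 2.1** For $u\in[0,1]$ and $\xi\in\mathbb R$ let

$$G(u)=\int_0^u\sigma=\frac u6-\frac{T(u)}8,\qquad F(\xi)=\max_{0\le u\le1}\bigl(\xi u-G(u)\bigr).$$

These convex functions are conjugate: $G^*=F$ and $F^*=G$. The subgradients of $F$ at $\xi$ are the maximizers in its definition, and a positive maximizer $u$ satisfies $\sigma(u-)\le\xi$. Therefore

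$$\partial G(u)=[\sigma(u-),\sigma(u)]\subset[0,u^2]\quad(0<u<1),\qquad \partial F(\xi)\subset[0,2\sqrt\xi]\quad(\xi\ge0). \tag{2.1}$$

### 2.1 The geometry of the cone

A vector $(s_1,s_2,s_3)$ lies in $\mathscr C^*$ if and only if $s_3\le0$ and $s_1+s_2u+s_3T(u)\ge0$ on $[0,1]$. Define the affine maps

$$\pi_G(u,z)=\left(1,\ u,\ \tfrac43u-8z\right),\qquad \pi_F(\xi,f)=\left(f,\ \tfrac16-\xi,\ -\tfrac18\right).$$

Substitution gives

$$\begin{gathered}\pi_G(u,z)\in\mathscr C\iff 0\le u\le1,\ z\ge G(u),\qquad \pi_F(\xi,f)\in\mathscr C^*\iff f\ge F(\xi),\\ \pi_G(u,z)^T\pi_F(\xi,f)=z+f-u\xi.\end{gathered} \tag{2.2}$$

Strict inequalities correspond to interior points.

We first show that the cone is tractable in the usual approximate sense. The folding construction in the proof is analogous to those for the circle [3] and the parabola [22].

**Proposition 2.1 (Approximate problems are easy)** *Let $\mathscr K$ be a product of copies of $\mathscr C$ and $\mathscr C^*$.*

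(i) *Membership of a rational vector in $\mathscr K$ is decidable.*

(ii) *Given rational $A,b$ and positive rationals $\varepsilon,\rho$, one can in polynomial time either find $x\in\mathscr K$ with $\|Ax-b\|\le\varepsilon$ and $\|x\|\le\rho+\varepsilon$, or establish that $\alpha_x>\rho$.*

*Proof* (i) For rational $u$ the sequence $2^ku \bmod 1$ is eventually periodic. So $T(u)$ and the one-sided limits of $\sigma$ at $u$ are rational and can be computed exactly. This settles membership in $\mathscr C$.

For rational $\xi$, a maximizer $u$ in the definition of $F(\xi)$ is either dyadic or satisfies $\sigma(u)=\xi$. In the second case its binary digits are the base 4 digits of $\xi$. In both cases $u$ is rational, so it can be found by testing the optimality condition at all rationals. By (2.2) this settles membership in $\mathscr C^*$ when $s_3<0$. When $s_3=0$ the conditions are $s_1\ge0$ and $s_1+s_2\ge0$.

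(ii) Let $T_k$ be the sum of the first $k$ terms of $T$, so that $0\le T-T_k\le8^{-k}$. With $v=2\min\{u,1-u\}$ we have $T_k(u)=v/2+T_{k-1}(v)/8$. The right-hand side increases with $v$, because $|T_{k-1}'|\le4/3$. By induction,

$$T_k(u)=\max\Bigl\{\tfrac12\sum_{j=1}^k8^{1-j}v_j:\ v_0=u,\ \ 0\le v_j\le2\min\{v_{j-1},1-v_{j-1}\}\Bigr\}.$$

Hence the cone $\mathscr C_k\subset\mathscr C$ defined by $T_k$ is the projection of a system of $O(k)$ linear inequalities. By linear duality so is $\mathscr C_k^*$.

Relax each factor $\mathscr C$ of $\mathscr K$ to $\{(t,u,v):(t,u,v-8^{-k}t)\in\mathscr C_k\}$, and each factor $\mathscr C^*$ to $\mathscr C_k^*$. Add the constraint $\|x\|\le\rho$ and solve the resulting linear feasibility problem. If it is infeasible, then $\alpha_x>\rho$. Otherwise take a solution, subtract $8^{-k}t$ from $v$ in each block of the first kind, and add $8^{-k}|s_3|$ to $s_1$ in each block of the second kind. This moves the solution into $\mathscr K$ by a distance of at most $8^{-k}\rho$. A polynomially bounded $k$ suffices. □

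By compactness, $\alpha_x\le\rho$ if and only if the first outcome occurs for every $\varepsilon=1/j$. This gives the following.

**Corollary 2.1** *Over these cones the relation $\alpha_x>\rho$ is r.e., and feasibility belongs to $\Sigma^0_2$.*

### 2.2 Operations on digits

Write $\mathbb N=\{1,2,\dots\}$. Suppose that $u$ is a multiple of $2^{-k}$ and $0\le u<1$. Then $\sigma(u+2^{-k}v)=\sigma(u)+4^{-k}\sigma(v)$ for $0\le v<1$. Since $G(1)=1/6$, integration gives

$$G(u+2^{-k})=G(u)+2^{-k}\sigma(u)+8^{-k}/6.$$

Adding one digit at a time and using continuity, we get for every $J\subset\mathbb N$ with infinite complement

$$G\Bigl(\sum_{j\in J}2^{-j}\Bigr)=\frac16\sum_{j\in J}8^{-j}+\sum_{j,k\in J,\ j<k}4^{-j}2^{-k}. \tag{2.3}$$

The relation $F(\sigma(u))=u\sigma(u)-G(u)$ then gives

$$F\Bigl(\sum_{j\in J}4^{-j}\Bigr)=\frac56\sum_{j\in J}8^{-j}+\sum_{j,k\in J,\ j<k}2^{-j}4^{-k}. \tag{2.4}$$

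Let $B=2^N$ with $N\ge3$. For $S,S'\subset\mathbb N$ write $cS=\{cn:n\in S\}$, and define

$$\langle S\rangle=\sum_{n\in S}B^{-n},\qquad [S,S']=\sum_{\substack{m\in S,\ n\in S'\\ m<n}}B^{-2m-n},\qquad [S,S']^*=\sum_{\substack{m\in S,\ n\in S'\\ m<n}}B^{-m-2n}.$$

We call $\langle S\rangle$ the *code* of $S$.

**Definition 2.2** Let $(\alpha,\beta)$ range over $(2,1),(1,2),(4,1)$. The *$G$-layer* with inputs $u,u'$ is the list of the nine values $G(\alpha u+\beta u')$, $G(\alpha u)$, $G(\beta u')$. The *$F$-layer* with inputs $\xi,\xi'$ is the list of the nine values $F(\alpha^2\xi+\beta^2\xi')$, $F(\alpha^2\xi)$, $F(\beta^2\xi')$.

**Lemma 2.1 (Operations on sets)** *Let $S,S'\subset\mathbb N$.*

(i) *The numbers $\langle3(S\cap S')\rangle$ and $[S,S']$ are linear combinations of the $G$-layer with inputs $\langle S\rangle,\langle S'\rangle$.*

(ii) *The numbers $\langle3(S\cap S')\rangle$ and $[S,S']^*$ are linear combinations of the $F$-layer with inputs $\langle2S\rangle,\langle2S'\rangle$.*

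*The coefficients are rational and do not depend on $S,S',N$. All arguments of $G$ and $F$ in these layers lie in $[0,6/B]$.*

*Proof* Let $J$ be the union of $NS-\log_2\alpha$ and $NS'-\log_2\beta$. These two subsets of $\mathbb N$ lie in different residue classes modulo $N$, and $J$ has infinite complement. We have

$$\alpha\langle S\rangle+\beta\langle S'\rangle=\sum_{j\in J}2^{-j},\qquad \alpha^2\langle2S\rangle+\beta^2\langle2S'\rangle=\sum_{j\in J}4^{-j}.$$

Subtract from (2.3) or (2.4) the same formula for each of the two parts of $J$. Only the pairs with one index in each part remain. For $m\in S$ and $n\in S'$, the index coming from $m$ is the smaller one exactly when $m<n$, or $m=n$ and $\alpha>\beta$. With $I=\langle3(S\cap S')\rangle$ and the stated inputs, this yields

$$\begin{aligned}
G(\alpha u+\beta u')-G(\alpha u)-G(\beta u')&=\alpha\beta\bigl(\alpha[S,S']+\beta[S',S]+\max\{\alpha,\beta\}I\bigr),\\
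F(\alpha^2\xi+\beta^2\xi')-F(\alpha^2\xi)-F(\beta^2\xi')&=\alpha\beta\bigl(\beta[S,S']^*+\alpha[S',S]^*+\min\{\alpha,\beta\}I\bigr).
\end{aligned}$$

After division by $\alpha\beta$, the three choices of $(\alpha,\beta)$ give linear systems with matrices

$$\begin{pmatrix}2&1&2\\1&2&2\\4&1&4\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&2&1\\2&1&1\\1&4&1\end{pmatrix}.$$

Both have determinant 2, so they can be solved for the three quantities on the right. Finally, the arguments are at most $5/(B-1)$ and $17/(B^2-1)$, respectively. □

Taking $S'=S$, a $G$-layer dilates a set by 3, and an $F$-layer dilates a set of even numbers by $3/2$. These two factors will be the two directions of a space-time diagram.

## 3 The undecidability theorem

We write an infinite computation into finitely many codes, show that these codes satisfy a finite system of equations in $G$ and $F$, and then convert the equations into conic constraints.

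### 3.1 A computation written on the integers

Fix a one-tape Turing machine that behaves as follows. It starts at cell 0 of a tape that is blank except for a mark in cell $e\ge1$. It walks straight to the mark, recording $e$. It then enumerates $W_e$, running forever and passing through a *signal* state once for each element.

We use a standard simulation by a cellular automaton, cf. [18]. Configurations are words over a finite alphabet $\Gamma$, in which the scanned cell also carries the state and $0$ is the blank. One step is given by a local rule $f:\Gamma^3\to\Gamma$ with $f(0,0,0)=0$.

Let $\mathscr A=\Gamma\cup\Gamma^2$, with the pair $(0,0)$ identified with $0$. Define $\varphi:\mathscr A^2\to\mathscr A$ by

$$\varphi(\mu,\nu)=(\mu,\nu),\qquad \varphi\bigl((\mu,\nu),(\nu,\gamma)\bigr)=f(\mu,\nu,\gamma)\qquad(\mu,\nu,\gamma\in\Gamma),$$

and by $0$ in all other cases. The two formulas overlap only in $\varphi(0,0)=0$.

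Let $c_0:\mathbb Z\to\Gamma$ be the initial configuration. Its only nonzero letters are $c_0(0)=\mathsf l$ and $c_0(e)=\mathsf r$. Put

$$c_{i+1}(j)=\varphi\bigl(c_i(j-1),c_i(j)\bigr).$$

Then $c_{2t}(j)$ is the content of cell $j-t$ at time $t$. The column $j$ of the head never decreases, and it equals $2e$ when the mark is reached. Let $H\subset\Gamma$ be the set of letters carrying the signal state. It follows that exactly $|W_e|$ pairs $(i,j)$ have $c_i(j)\in H$, and all of them have $j>e$.

Next let $P'=\{10^k:k\ge1\}$ and $P''=2^eP'$. Define $\chi:\mathbb N\to\mathscr A$ as follows. If $27\nmid n$, then $\chi(n)$ is $\mathsf r$ on $P'$, is $\mathsf l$ on $P''$, and is $0$ elsewhere. The remaining values are given by

$$\chi(27n)=\varphi\bigl(\chi(2n),\chi(n)\bigr). \tag{3.1}$$

**Lemma 3.1 (Counting the signals)** *The set $Z=\{n\text{ odd}:\chi(n)\in H\}$ has the same cardinality as $W_e$.*

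*Proof* We claim that

$$\chi\bigl(27^i\,2^{e+k-j}\,5^k\bigr)=c_i(j)\qquad(i\ge0,\ k\ge1,\ j\le e+k).$$

For $i=0$ the argument lies in $P''$ exactly when $j=0$, and in $P'$ exactly when $j=e$. Doubling the argument lowers $j$ by one, so (3.1) gives the induction step. At all other integers $\chi$ vanishes, by induction and $\varphi(0,0)=0$.

The argument is odd exactly when $j=e+k$. Thus every pair $(i,j)$ with $j>e$ is represented by exactly one odd integer, namely $27^i5^{j-e}$. □

Put $h=\langle3Z\rangle$. Its digits in base $B$ are 0 and 1, so

$$h>0\iff W_e\ne\emptyset,\qquad\quad h\text{ is a dyadic rational}\iff W_e\text{ is finite}. \tag{3.2}$$

### 3.2 A finite system of equations

**Lemma 3.2 (Equations for the computation)** *There are integers $N$ and $p$, functions $g_1,\dots,g_p\in\{G,F\}$, a matrix $L\in\mathbb Q^{p\times p}$ and a vector $a\in\mathbb Q^p$ with the following property. From $e$ one can compute $q\in\mathbb Q^p$ and $a_0\in\mathbb Q$ such that some $z^*\in\mathbb R^p$, with $u^*=Lz^*+q$, satisfies:*

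(i) *$z_i^*=g_i(u_i^*)$ for all $i$, and $0<u_i^*<1$ whenever $g_i=G$;*

(ii) *$|\xi L_{ij}|\le1/(4p)$ for all $i,j$ and all $\xi\in\partial g_i(u_i^*)$;*

(iii) *$h=a^Tz^*+a_0$;*

(iv) *$g_p=G$, $u_p^*=B^{-1}+h$, and the last column of $L$ is zero.*

*Proof* We list finitely many sets, and express the code of each through layers whose inputs are again on the list. The value of $N$ is chosen at the end.

*The two progressions.* Let $P$ be $P'$ or $P''$, and let $n_0$ be its least element. If $c,c'$ are positive integers, $c'$ is even and $c<c'\le4c$, then

$$[cP,c'P]-[2cP,(c'/2)P]^*=\langle(2c+c')P\rangle. \tag{3.3}$$

Indeed, both terms on the left are sums of $B^{-2cm-c'n}$ over $m,n\in P$. The first is taken over $cm<c'n$ and the second over $4cm<c'n$. In the difference, $m/n$ ranges over $[c'/(4c),c'/c)$. This interval contains 1 and no other power of 10, so exactly the pairs $m=n$ remain.

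By Lemma 2.1, the left side of (3.3) is obtained from a $G$-layer with inputs $\langle cP\rangle,\langle c'P\rangle$ and an $F$-layer with inputs $\langle4cP\rangle,\langle c'P\rangle$. We use this four times:

| $(c,c')$ | sets whose codes are inputs | set whose code is obtained |
|---|---|---|
| $(1,2)$ | $P,\ 2P,\ 4P$ | $4P$ |
| $(2,4)$ | $2P,\ 4P,\ 8P$ | $8P$ |
| $(3,4)$ | $3P,\ 4P,\ 12P$ | $10P$ |
| $(6,8)$ | $6P,\ 8P,\ 24P$ | $20P$ |

A set may occur on both sides, since we need only identities that the codes satisfy. The codes of $3P,6P,12P,24P$ are obtained from those of $P,2P,4P,8P$ by $G$-layers. Finally,

$$\langle P\rangle=B^{-n_0}+\langle10P\rangle,\qquad\langle2P\rangle=B^{-2n_0}+\langle20P\rangle. \tag{3.4}$$

*The automaton.* For $\mu\in\mathscr A$ let

$$U_\mu=\{9n:\chi(2n)=\mu\},\qquad V_\mu=\{9n:\chi(n)=\mu\}.$$

For $\mu\ne0$ let also $X_\mu=\chi^{-1}(\mu)$ and $E_\mu=3(X_\mu\cap2\mathbb N)$.

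For $\mu\neq0$, $G$-layers give the codes of $3X_\mu$, of $V_\mu=3(3X_\mu)$ and of $E_\mu$. With $S=\{3n:\chi(2n)=\mu\}$ we have $E_\mu=2S$ and $U_\mu=3S$, so an $F$-layer gives $\langle U_\mu\rangle$ from $\langle E_\mu\rangle$. For all $\mu,\nu\in\mathscr A$, a $G$-layer gives the code of $3(U_\mu\cap V_\nu)$.

The codes of $2\mathbb N$ and $9\mathbb N$ are rational. The remaining codes are

$$\langle U_0\rangle=\langle9\mathbb N\rangle-\sum_{\mu\ne0}\langle U_\mu\rangle,\qquad \langle V_0\rangle=\langle9\mathbb N\rangle-\sum_{\mu\ne0}\langle V_\mu\rangle, \tag{3.5}$$

and, by (3.1), for $\gamma\ne0$,

$$\langle X_\gamma\rangle=\delta_{\gamma\mathsf r}\langle P'\rangle+\delta_{\gamma\mathsf l}\langle P''\rangle+\sum_{\varphi(\mu,\nu)=\gamma}\langle3(U_\mu\cap V_\nu)\rangle. \tag{3.6}$$

Some input sets in this part may be empty, but none contains 1. To keep the arguments of $G$ positive, we adjoin 1 to both input sets of each of these $G$-layers and subtract $B^{-3}$ from the result.

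*Assembling the system.* Let $z_1^*,\dots,z_{p-1}^*$ be all the values in all these layers. Each code obtained from layers is an affine function of them. By (3.4)–(3.6), so is every other code on the list, and hence so is every argument of every layer. The same holds for

$$h=\sum_{\mu\in H}\bigl(\langle3X_\mu\rangle-\langle E_\mu\rangle\bigr).$$

Append $z_p^*=G(B^{-1}+h)$. This gives (i), (iii) and (iv). The number $p$ and the linear parts $L,a$ depend on neither $e$ nor $N$. The constant terms are rational and computable from $e$ and $N$.

All arguments lie in $[0,6/B]$, so by (2.1) all subgradients in (ii) lie in $[0,5B^{-1/2}]$. Since $L$ is already fixed, one sufficiently large $N$ gives (ii) for every $e$. □

### 3.3 A primal-dual pair

Relax the equations of Lemma 3.2 to the convex inequalities $z_i\ge g_i((Lz+q)_i)$. By (2.2) these take the form $Mz+d\in\mathscr K_0$, where the $i$th block of $Mz+d$ is $\pi_{g_i}((Lz+q)_i,z_i)$. The $i$th factor of $\mathscr K_0$ is $\mathscr C$ if $g_i=G$, and $\mathscr C^*$ if $g_i=F$. Consider

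$$\min\{w^Tz:\ Mz+d\in\mathscr K_0\} \tag{P$_w$}$$

and its dual

$$\max\{-d^Ty:\ M^Ty=w,\ y\in\mathscr K_0^*\}. \tag{D$_w$}$$

We write $\mathbf 1$ for the all-one vector.

**Lemma 3.3 (The computation is optimal)** *Let $w\in[\frac12,\frac32]^p$.*

(i) *The point $z^*$ is optimal in* (P$_w$)*, and* (D$_w$) *attains the same value $w^Tz^*$.*

(ii) *Problem* (P$_w$) *is strictly feasible. So is* (D$_w$) *if $w\in(\frac12,\frac32)^p$.*

(iii) *The last blocks of the optimal solutions of* (D$_{\mathbf 1}$) *are exactly the vectors $\pi_F(\xi,F(\xi))$ with $\xi\in\partial G(B^{-1}+h)$.*

*Proof* (i) Choose any $\xi_i\in\partial g_i(u_i^*)$ and let $\Xi=\operatorname{diag}(\xi_i)$. By Lemma 3.2(ii), the matrix $L^T\Xi$ has operator norm at most $1/4$ in the maximum norm. Hence

$$\lambda-L^T\Xi\lambda=w$$

has a solution, and it satisfies $\|\lambda\|\le2$ and $\|\lambda-w\|\le1/2$. In particular $\lambda\ge0$.

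Let $y$ have the blocks $y_i=\lambda_i\,\pi_{g_i^*}(\xi_i,g_i^*(\xi_i))$. Then $y\in\mathscr K_0^*$. Since $g_i^*(\xi_i)=\xi_iu_i^*-z_i^*$, formula (2.2) gives, for every $z\in\mathbb R^p$,

$$y^T(Mz+d)=\sum_i\lambda_i\bigl(z_i-z_i^*-\xi_i(L(z-z^*))_i\bigr)=w^T(z-z^*). \tag{3.7}$$

Thus $M^Ty=w$ and $-d^Ty=w^Tz^*$. As $z^*$ is feasible, weak duality proves (i).

(ii) By Lemma 3.2(ii), the directional derivative of $g_i((Lz+q)_i)$ at $z^*$ along $\mathbf 1$ is at most $1/4$. The arguments of $G$ lie in $(0,1)$, so $z^*+t\mathbf 1$ is strictly feasible for small $t>0$.

By (i), the set $M^T\mathscr K_0^*$ contains the cube $[\frac12,\frac32]^p$. Its interior equals $M^T(\operatorname{int}\mathscr K_0^*)$ by [16, Theorem 6.6]. This proves the second statement.

(iii) The last column of $L$ is zero, so for $w=\mathbf 1$ the construction in (i) has $\lambda_p=1$. As $\xi_p$ was an arbitrary subgradient, all the stated vectors occur.

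Conversely, let $y$ be optimal in (D$_{\mathbf 1}$). The variable $z_p$ appears only in the last coordinate of $Mz+d$, with coefficient $-8$. Hence the third entry of $y_p$ is $-1/8$, and $y_p=\pi_F(\xi,f)$ for some $\xi$ and some $f\ge F(\xi)$. Complementarity with $Mz^*+d$ gives $G(u_p^*)+f-u_p^*\xi=0$. This forces $f=F(\xi)$ and $\xi\in\partial G(u_p^*)$. □

### 3.4 Proof of the main theorem

We describe systems by free variables, linear equations, and affine expressions required to lie in $\mathscr C$ or $\mathscr C^*$. Subject to the equations, the vector $x$ of all these expressions ranges over a rational affine subspace. Gaussian elimination then gives the form (P), and the feasibility status refers to this form.

**Lemma 3.4 (Testing positivity)** *Let an affine function $\delta$ attain its maximum $\delta^*\ge0$ on the solution set of a system. Add a variable $t$ and the constraint*

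$$\left(t,\ 1,\ \tfrac43-8\delta\right)\in\mathscr C. \tag{3.8}$$

*If $\delta^*>0$, the new system is feasible, and it is strictly feasible if the old one was. If $\delta^*=0$, the new system is weakly infeasible.*

*Proof* Constraint (3.8) says that $t\ge1$ and $\delta\ge tG(1/t)$. Moreover, $0<tG(1/t)\le t^{-2}/3$.

If $\delta^*>0$, take a maximizer and a large $t$. For strict feasibility, first move the maximizer slightly towards a strictly feasible point.

If $\delta^*=0$, there is no solution. At a maximizer, however, the vector in (3.8) is within $8tG(1/t)$ of $\mathscr C$, and this tends to zero as $t\to\infty$. □

*Proof of Theorem 1.1* Let $\mathscr F$ be the set of pairs $(z,y)$ with

$$Mz+d\in\mathscr K_0,\qquad y\in\mathscr K_0^*,\qquad M^Ty=\mathbf 1.$$

This system uses $p$ copies each of $\mathscr C$ and $\mathscr C^*$, and it is strictly feasible by Lemma 3.3(ii). Fix a rational $\eta>0$ with $\eta\|a\|\le1/4$, and put

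$$f_0(z,y)=\mathbf 1^Tz+d^Ty,\qquad f_\pm(z,y)=f_0(z,y)\pm\eta(a^Tz+a_0).$$

The variables $z$ and $y$ are independent in $\mathscr F$. Applying Lemma 3.3(i) with $w=\mathbf 1\pm\eta a$ and with $w=\mathbf 1$, we obtain

$$\min_{\mathscr F}f_\pm=(\mathbf 1\pm\eta a)^Tz^*-\mathbf 1^Tz^*\pm\eta a_0=\pm\eta h. \tag{3.9}$$

(a) Apply Lemma 3.4 to $\mathscr F$ and $\delta=-f_-$. Then $\delta^*=\eta h$, and (3.2) gives the claim.

(b) Add the equation $f_+=0$ to $\mathscr F$. By (3.9) this system is feasible if $h=0$. Suppose that $h>0$, and let $y_+$ be optimal in (D$_{\mathbf 1+\eta a}$). The expression

$$y_+^T(Mz+d)+(Mz^*+d)^Ty$$

is a linear function of $x=(Mz+d,y)$ that is nonnegative on $\mathscr K_0\times\mathscr K_0^*$. On the affine subspace of the system it equals $f_+-\eta h=-\eta h<0$. Hence the system is strongly infeasible.

(c) Take two pairs $(z,y),(z',y')\in\mathscr F$ with $f_0(z,y)=f_0(z',y')=0$. Then $y$ and $y'$ range independently over the optimal set of (D$_{\mathbf 1}$). Let $\delta$ be the difference between the second entries of their last blocks. By Lemma 3.3(iii), its maximum $\delta^*$ is the length of the interval $\partial G(B^{-1}+h)$.

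By (2.1) this length is positive exactly when $B^{-1}+h$ is dyadic. By (3.2) this happens exactly when $W_e$ is finite. Now apply Lemma 3.4.

Appending factors on which no equation is imposed, we can put all three systems over $(\mathscr C\times\mathscr C^*)^{2p+1}$ without changing their status. Part (c) shows that feasibility is $\Sigma^0_2$-hard, and Corollary 2.1 gives the matching upper bound. □

*Remark 3.1* Undecidability does not require a failure of strong duality. The problem of minimizing $f_+$ over $\mathscr F$ and its dual are both strictly feasible, by Lemma 3.3(ii). By (3.9), its optimal value is zero exactly when $W_e=\emptyset$.

## 4 Stopping criteria for self-dual models

We first list what no stopping criterion can achieve over the Takagi cone. We then show that the last of these limitations disappears for the cones in common use.

### 4.1 Limits of stopping criteria

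**Theorem 4.1 (No exact stopping criterion)** *Consider rational systems* (P) *over the cone $\mathscr K$ of Theorem 1.1.*

(i) *No computable function $\rho(A,b)$ bounds $\alpha_x$ from above for all strictly feasible systems.*

(ii) *No computable function $\varepsilon(A,b)>0$ bounds $\inf_{x\in\mathscr K}\|Ax-b\|$ from below for all strongly infeasible systems.*

(iii) *Neither feasibility nor infeasibility has a sound and complete system of finite, algorithmically checkable certificates.*

(iv) *No algorithm prints, for every system, an infinite sequence of verdicts "feasible" or "infeasible" of which all but finitely many are correct.*

*Proof* We may take $\rho$ and $\varepsilon$ to be rational valued. The failure of any of (i)–(iii) would make $\{e:W_e=\emptyset\}$ r.e., as follows.

(i) For system (a), we would have $W_e=\emptyset$ exactly when $\alpha_x>\rho(A,b)$. This condition is r.e. by Corollary 2.1.

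(ii) For system (b), we would have $W_e=\emptyset$ exactly when some rational $x\in\mathscr K$ satisfies $\|Ax-b\|<\varepsilon(A,b)$. This condition is r.e. by Proposition 2.1(i).

(iii) We could search for a certificate of infeasibility of system (a), or of feasibility of system (b).

(iv) Applied to system (c), such an algorithm would compute a $\Sigma^0_2$-complete set in the limit. □

Part (i) answers the first question of [13]: however the threshold is computed from the data, some strictly feasible problem has only solutions above it. Part (iv) answers the second: raising the accuracy without end does not make the verdict settle correctly on all problems. Part (iii) is consistent with the exact certificates of facial reduction [9]. Those consist of real vectors, and here they cannot always be finitely described and checked.

### 4.2 A criterion for definable cones

Call a cone *definable* if it is described by a first-order formula in $+,\times,<,\exp$ and real constants. Products of linear, second order, semidefinite, exponential and power cones are definable. We use the theorem of van den Dries and Miller [5] that every definable function of one variable is bounded, for large arguments, by some iterate $\exp_j$ of the exponential function.

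Choose $\bar x\in\operatorname{int}\mathscr K$ and $\bar s\in\operatorname{int}\mathscr K^*$. Apply the homogeneous self-dual model [10,13] to (P) with objective $c=\bar s$ and starting point $(\bar x,0,\bar s)$. Put $\bar b=b-A\bar x$ and $\bar z=\bar s^T\bar x+1$. The iterates have $x\in\mathscr K$, $s\in\mathscr K^*$, $\tau,\kappa,\theta>0$, and

$$Ax=\tau b-\theta\bar b,\qquad A^Ty+s=\tau\bar s,\qquad b^Ty-\bar s^Tx+\bar z\theta=\kappa. \tag{4.1}$$

As in [13], we assume that $\theta\to0$ and that $\tau\kappa\ge(1-\beta)\theta$ for a fixed $\beta<1$. Let $\log^*t$ be the number of logarithms needed to bring $t$ down to at most 1. The verdict at an iterate is "infeasible" if

$$b^Ty>\tau\log^*(1/\theta), \tag{R}$$

and "feasible" otherwise.

**Theorem 4.2 (An eventually correct criterion)** *Let $\mathscr K$ be definable, let $A,b$ be real, and let the iterates satisfy the assumptions above. Then the verdict of* (R) *is correct at all but finitely many iterates.*

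*Proof* Put $\ell=\log^*(1/\theta)$, which tends to infinity. If $x^*$ is feasible, then (4.1) gives $b^Ty\le\tau\,\bar s^Tx^*$. Hence (R) eventually fails.

Now let (P) be infeasible, and suppose that (R) fails along a subsequence. With $\omega=\theta/\tau$, the last equation of (4.1) gives

$$\frac{\bar s^Tx}{\tau}+(1-\beta)\frac{\omega^2}{\theta}\le\frac{\bar s^Tx+\kappa}{\tau}\le\ell+\bar z\omega.$$

Hence $\omega=O(\sqrt{\theta\ell}+\theta)=O(\theta^{1/3})$. The point $x/\tau\in\mathscr K$ therefore eventually satisfies $\bar s^Tx/\tau\le\ell+1$, and its residual is $\omega\|\bar b\|=O(\theta^{1/3})$.

On the other hand, the function

$$\psi(R)=\min\{\|Ax'-b\|:\ x'\in\mathscr K,\ \bar s^Tx'\le R\}$$

is definable, and it is positive by compactness and infeasibility. So for some $j$ we have $1/\psi(R)\le\exp_j(R)$ for all large $R$. It follows that $\theta^{-1/3}=O(\exp_j(\ell+1))$. This is impossible, since $1/\theta\ge\exp_{\ell-1}(1)$ and $\ell\to\infty$. □

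The theorem covers weakly infeasible problems, but it does not say when the verdict has become final.

## 5 Summary and future work

The approximate guarantees of [13] hold for arbitrary cones. We have shown that in this generality they cannot be made exact. Over a fixed product of Takagi cones and their duals the approximate problem is polynomial, while the exact problem is $\Sigma^0_2$-complete. For definable cones the self-dual iterates determine feasibility at least in the limit.

### 5.1 Which cones are decidable?

The series in (1.1) is concave for every weight in $[0,1/4]$. Weight $1/4$ gives a semialgebraic cone, hence a decidable problem, and weight $1/8$ gives an undecidable one. Our identities use that 8 is a power of 2, and we do not know what happens for weight $1/5$. The method also relies on self-similarity, so it says nothing about the decidability of the exponential cone.

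### 5.2 Is the dual cone needed?

We used $\mathscr C^*$ for the operations on digits and for bounding optimal values from the other side. It remains open whether feasibility over products of $\mathscr C$ alone is decidable.

### 5.3 Small hard instances

The integer $r$ comes from a universal machine, and we have not tried to reduce it. It would be interesting to know the least $r$ for which Theorem 1.1 holds. The same construction applies to any Turing machine, so small machines with known behaviour give explicit problems of known status on which stopping criteria can be tested.
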